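\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\vnu}{\vec{\nu}}
\newcommand{\cM}{\mathbb{M}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\vec{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{On the existence of equilibrium prices for vector-valued measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center} Abstract \end{center}
Gover and Wolansky showed that the dual transport problem for vector-valued measures may have no maximizer. Under their assumptions we characterize the targets, discrete or not, for which every continuous cost has a bounded maximizer. On a connected space this happens exactly when some transport plan is comparable to the product measure, and for all other targets a generic cost has no bounded maximizer. We also treat continuous maximizers and Banach-valued measures.

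\section{Introduction}
A baker has a cake of $q$ layers, and each of $n$ agents orders a prescribed amount of every layer. Only vertical cuts are allowed, and we suppose that the orders can be filled. The cost of serving a piece depends on who receives it. We look for a price list, with one entry for each agent and layer, under which the baker fills the orders simply by selling each piece to the most profitable buyer.

With one layer such a list always exists. Gover and Wolansky \cite{GW} found that with several layers it may not. Some orders can be filled in one way only, and they use these to construct a cost without an equilibrium. Which orders have this defect? Does it take a specially designed cost to reveal it? What happens for a continuum of agents, or for infinitely many layers?

This note answers these questions under the two assumptions on the cake made in \cite{GW}.
\begin{itemize}
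\item For finitely many layers we give a necessary and sufficient condition for all continuous costs to have bounded equilibrium prices. The set of agents may be finite (Theorem \ref{main}) or any compact metric space (Theorem \ref{general}).
\item For a connected cake there is a zero-one law: either all continuous costs have such prices, or only a meagre set of costs does. Non-existence does not require the orders to be filled in a unique way.
\item In the first case of this law, if the target has a continuous density, a generic cost has an essentially unique price, and this price is continuous (Theorem \ref{continuous}).
\item For a connected cake with infinitely many layers, shared by at least two agents, a generic cost has no bounded price, whatever the orders are (Theorem \ref{banach}).
\end{itemize}
This settles the question left open in \cite{GW} for generic costs on a connected cake with continuous densities, in both the finite dimensional and the Banach case.

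The closest earlier results are sufficient conditions for existence. Wolansky \cite{Wol} treats interior demands. Carlier, Malamut and Sylvestre \cite{CMS} prove dual attainment for transport with moment constraints under a Slater-type condition. Moameni and Temgoua \cite{MT} do so for finitely many constraints, and also treat a boundary case by assuming an error bound. Our existence statement, Lemma \ref{bound}, is of this known kind. Individual examples of non-attainment are also familiar from martingale transport \cite{BHP}. The main new step here is the converse direction, Proposition \ref{key}, which builds a regular transport plan from the existence of prices for a ball of costs.

\section{The single layer}
Throughout, $X$ and $Y$ are compact metric spaces and $\mu,\nu$ are Borel probability measures on them. We assume that $\mu$ has no atoms. Passing to the supports, we also assume that \emph{both measures have full support}. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. Functions carry the (essential) supremum norm unless stated otherwise, and measures carry the total variation norm. A property of continuous costs is \emph{generic} if it fails only on a meagre set.

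\medskip\noindent
{\bf Kantorovich Duality Theorem} (see \cite{San}): {\it For every $c\in C(X\times Y)$,
$$\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi=\max\left\{\int_Y\psi\,d\nu-\int_X\phi\,d\mu\right\},$$
the maximum being over $\phi\in C(X)$, $\psi\in C(Y)$ with $\psi(y)-c(x,y)\le\phi(x)$.}

\medskip
Here $\psi(y)$ is the price paid by agent $y$ and $\phi(x)$ is the baker's profit on $x$. With one layer the maximum is always attained, and $\mu\otimes\nu$ is always a transport plan. We shall see that these two facts are linked.

\section{Optimal transport in the multi-layer case}
Let $\vmu=\zeta\mu$, where $\zeta=(\zeta_1,\ldots,\zeta_q)$, $\zeta_j\ge0$ and $\sum_j\zeta_j=1$. We add a null agent $0$ who receives the unsold part, so a \emph{sub-partition} is a Borel partition $(A_0,\ldots,A_n)$ of $X$, up to null sets. Its \emph{demand} $\M$ is the matrix with rows $m_i=\vmu(A_i)$, $1\le i\le n$. It determines $m_0=\vmu(A_0)$. The set of all these demands is $\cM(n,\vmu)$.

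A cost is a function $\vec c=(c_1,\ldots,c_n)\in C(X,\R^n)$, and a price $\cP$ has rows $p_1,\ldots,p_n\in\R^q$. We set $c_0=0$, $p_0=0$ and
$$\phi(x;\cP):=\max_{0\le i\le n}\big(p_i\cdot\zeta(x)-c_i(x)\big).$$
The following conditions are those of \cite{GW}, except that we include the null agent in the third.
\begin{description}
\item[i] $\zeta$ is continuous.
\item[ii] $\mu(\lambda\cdot\zeta=0)=0$ for every $\lambda\ne0$.
\item[iii] $\mu(\lambda\cdot\zeta=c_i-c_k)=0$ for every $\lambda$ and all $0\le i<k\le n$.
\end{description}
\emph{Conditions {\bf i} and {\bf ii} are assumed from now on.}

\begin{defi}
$\cP$ is an equilibrium price for $\M$ if some sub-partition with demand $\M$ satisfies $p_i\cdot\zeta-c_i=\phi(\cdot\,;\cP)$ a.e.\ on $A_i$, for $0\le i\le n$. The set of costs for which $\M$ has an equilibrium price is denoted by $\cS(\M)$.
\end{defi}
An equilibrium price in the sense of \cite{GW} is one in this sense, and under {\bf iii} the two notions agree. The known results are as follows.

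\medskip\noindent
{\bf Theorem} \cite{Wol}: {\it The dual problem has a maximizer whenever $\M$ lies in the relative interior of $\cM(n,\vmu)$.}

\medskip\noindent
{\bf Theorem} \cite[Theorem 1]{GW}: {\it Some demands are met by exactly one sub-partition, and such a demand has no equilibrium price for a suitable continuous cost.}

\medskip
The last assertion needs some exceptions: for $\M=0$, sufficiently negative prices are always an equilibrium. Its proof applies when two cells have $q+1$ points in common.

\begin{prob}\label{p1}
Which demands have an equilibrium price for every continuous cost?
\end{prob}
\begin{prob}\label{p2}
For the other demands, how large is $\cS(\M)$?
\end{prob}

Our arguments apply to general targets, so we set up the general problem now. Let $E$ be a real Banach space, $\zeta:X\to E$, and let $\eta:Y\to E$ be bounded and Borel. Put $\vmu=\zeta\mu$ and $\vnu=\eta\nu$. We assume that some $\one\in E^*$ satisfies $\one\cdot\zeta=\one\cdot\eta=1$, and we read {\bf ii} with $\lambda\in E^*$. By {\bf i} and {\bf ii}, $E$ is separable. The notation $E=\R^q$ refers to the case of $q$ layers, with the $\ell^1$ norm and $\one=(1,\ldots,1)$.

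The \emph{bias} of a coupling $\pi=\pi_y(dx)\nu(dy)\in\Pi(\mu,\nu)$ is
$$e_\pi(y):=\eta(y)-\int_X\zeta\,d\pi_y ,$$
and $\|e_\pi\|_1$ is its norm in $L^1(\nu;E)$. A \emph{plan} is a coupling with zero bias. The set $\Pi=\Pi(\vmu,\vnu)$ of plans is convex and weak* compact, and we always assume that it is not empty. For $c\in C(X\times Y)$ let $V(c):=\min_{\pi\in\Pi}\int c\,d\pi$.

A \emph{price} is a bounded, weak* measurable function $\psi:Y\to E^*$, that is, an element of the dual of $L^1(\nu;E)$. A pair $(\phi,\psi)$ with $\phi\in C(X)$ is \emph{admissible} if its \emph{slack} $\phi(x)+c(x,y)-\psi(y)\cdot\zeta(x)$ is non-negative for a.e.\ $y$ and all $x$. For every coupling $\pi$,
\be\label{J}
J(\phi,\psi):=\int_Y\psi\cdot\eta\,d\nu-\int_X\phi\,d\mu=\int(\psi\cdot\zeta-\phi)\,d\pi+\int_Y\psi\cdot e_\pi\,d\nu .
\ee

The supremum of $J$ over admissible pairs is $V(c)$ (see \cite{GW,Gov,WZ}). Indeed, (\ref{J}) gives $J\le V(c)$. Conversely,
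$$V(c)=\min_{\pi\in\Pi(\mu,\nu)}\ \sup_{\psi\in C(Y,E^*)}\left[\int(c-\psi\cdot\zeta)\,d\pi+\int\psi\cdot\eta\,d\nu\right].$$
Exchange the two operations by the minimax theorem \cite{Sion}, apply Kantorovich duality to $c-\psi\cdot\zeta$, and absorb the scalar potential on $Y$ into $\psi$ by means of $\one$.

Thus a \emph{maximizer} is an admissible pair with $J=V(c)$. Equivalently, its slack vanishes a.e.\ for some plan, and then it does so for every optimal plan. The maximizers of the dual problem in \cite{GW} are those with continuous $\psi$. Adding $(h\cdot\zeta,h)$, $h\in E^*$, changes neither the slack nor $J$. We call a pair \emph{normalized} if $\int\psi\,d\nu=0$. Let
$$\cS_R:=\{c\in C(X\times Y);\ c\text{ has a maximizer with }\|\psi\|\le R\},\qquad \cS:=\bigcup_{R\in\mathbb N}\cS_R .$$

The semi-discrete problem is a special case, by the following result.

\medskip\noindent
{\bf Theorem} [Dvoretzky--Wald--Wolfowitz] \cite{DWW}: {\it Given a measurable partition of unity $(w_i)_{i=0}^n$ and finitely many $g_l\in L^1(\mu)$, there is a Borel partition $(A_i)$ with $\int_{A_i}g_l\,d\mu=\int w_ig_l\,d\mu$ for all $i,l$.}

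\medskip
Given $\M$, take $Y=\{0\le i\le n;\ m_i\neq0\}$, $\vnu(\{i\})=m_i$ and $c(x,i)=c_i(x)$. Plans are then partitions of unity with $\int w_i\zeta\,d\mu=m_i$, and each can be replaced by a sub-partition with the same demand and cost. An equilibrium price restricts to a maximizer. Conversely, from a maximizer we get an equilibrium price by charging $-(\|\phi\|+\|\vec c\|)\one$ to the agents outside $Y$ and then subtracting $p_0$ from all rows.

Finally, $(u,\vec c)\mapsto(c_i+u)_{i\in Y}$ is a bounded linear map of $C(X)\times C(X,\R^n)$ onto $C(X\times Y)$, hence open, and the preimage of $\cS$ is $C(X)\times\cS(\M)$. So statements on meagreness and interior points pass from $\cS$ to $\cS(\M)$.

\section{Main results}
Densities of plans are always taken with respect to $\mu\otimes\nu$.

\begin{defi}
A block decomposition is a pair of Borel partitions $(X_a)_{a=1}^N$ of $X$ and $(Y_a)_{a=1}^N$ of $Y$, into sets of positive measure, such that for $\Omega:=\bigcup_aX_a\times Y_a$:
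\begin{description}
\item[B1] every plan is concentrated on $\Omega$;
\item[B2] some plan $\pi^*$ has a density $\rho^*$ with $\varepsilon\le\rho^*\le1/\varepsilon$ on $\Omega$, for some $\varepsilon>0$.
\end{description}
It is closed if the sets $X_a$ can be chosen closed. It is separated if, with this choice, there are $h_1,\ldots,h_N\in E^*$ such that $h_a\cdot\zeta>h_b\cdot\zeta$ on $X_a$ whenever $b\ne a$.

If there is a decomposition with $N=1$, we say that $\vmu$ strictly dominates $\vnu$.
\end{defi}

A block decomposition is unique up to order and null sets, because {\bf B1} and {\bf B2} determine $\Omega$ a.e. The blocks are related to the coalitions of \cite{Wol} and to the irreducible components of martingale transport \cite{DT}. For martingales, strict domination is the hypothesis of the stability theorem in \cite{MW}.

Problems \ref{p1} and \ref{p2} are solved by the following theorem.

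\begin{theorem}\label{main}
Every $\M\in\cM(n,\vmu)$ has a block decomposition. Its sub-partition is unique if and only if each $Y_a$ is a single agent. Moreover:
\begin{description}
\item[(a)] If the decomposition is separated, every continuous cost has an equilibrium price, with $|\cP|\le C\|\vec c\|$ and $C$ independent of $\vec c$.
\item[(b)] If it is closed but not separated, both $\cS(\M)$ and its complement have interior points.
\item[(c)] If it is not closed, a generic continuous cost satisfies {\bf iii} and has no equilibrium price.
\end{description}
\end{theorem}

Case (b) does occur. Let $X=[0,1]\cup[2,3]$ with $\mu$ uniform, $q=2$, $n=1$ and $m_1=\vmu([0,1])$, and let $\zeta_1$ map the two intervals affinely onto $[0,\frac12]$ and $[\frac12,1]$. The blocks are the two intervals, and they are not separated since their images meet. On a connected cake this case disappears.

\begin{corollary}\label{cor}
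Let $X$ be connected. Let $Y$ be the set of agents with $m_i\ne0$, and let $\cM_Y\subset\cM(n,\vmu)$ consist of the demands which give nothing to the other agents.

If $\M$ is in the relative interior of $\cM_Y$, every continuous cost has an equilibrium price. Otherwise a generic cost has none; if, in addition, no finite set disconnects $X$, then $\cS(\M)$ lies in a finite union of closed hyperplanes.

Among the demands with a unique sub-partition, the first alternative holds only for the $n+1$ demands which give the whole cake to one of the agents $0,\ldots,n$.
\end{corollary}

The proofs rest on three lemmas and a proposition, in all of which $Y$ is arbitrary.

\begin{lemma}\label{compact}
Let $c_k\to c$ uniformly. Let $(\phi_k,\psi_k)$ be admissible for $c_k$, with $\|\psi_k\|\le R$ and $J(\phi_k,\psi_k)-V(c_k)\to0$. Then $c\in\cS_R$. If the pairs are maximizers, a subsequence converges to a maximizer for $c$, uniformly in $\phi$ and weak* in $\psi$. In particular, $\cS_R$ is closed.
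\end{lemma}
\begin{proof}
Replace $\phi_k(x)$ by $\operatorname{ess\,sup}_y(\psi_k(y)\cdot\zeta(x)-c_k(x,y))$. The new functions are equicontinuous, uniformly bounded and no larger than the old ones. The pairs remain admissible, as one checks on a countable dense subset of $X$. A maximizer is not changed, since $\mu$ has full support.

Extract a subsequence converging uniformly and weak*. Admissibility, the bound $R$ and the value of $J$ pass to the limit, and $|V(c_k)-V(c)|\le\|c_k-c\|$.
\end{proof}

Call a rectangle $A\times Z\subset X\times Y$ of positive measure \emph{full} if some plan has a bounded density which is bounded away from zero on it. By averaging, one plan serves for any finite number of full rectangles.

\begin{lemma}\label{blocks}
Let $E=\R^q$. Suppose that finitely many full rectangles $A_j\times Z_j$ satisfy $\bigcup A_j=X$ and $\bigcup Z_j=Y$. Then there is a block decomposition in which each $X_a$ is, up to a null set, a union of sets $A_j$. If the $A_j$ are open, it is closed.
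\end{lemma}
\begin{proof}
We use the linear tilt familiar from moment problems (see \cite{MW}). If $\mu(B)>0$, the matrix $\Gamma_B=\int_B\zeta\zeta^Td\mu$ is invertible by {\bf ii}. Put
\be\label{tilt}
k_B(x,z):=1_B(x)\,\zeta(x)\cdot\Gamma_B^{-1}z,\qquad\text{so that}\quad\int_Xk_B(x,z)\zeta(x)\,\mu(dx)=z .
\ee

We claim that if $A\times Z$ and $A'\times Z'$ are full, and $\mu(A\cap A')>0$ or $\nu(Z\cap Z')>0$, then $(A\cup A')\times(Z\cup Z')$ is full.

Suppose first that $B=A\cap A'$ has positive measure. Let $\rho$ be a density serving both rectangles, and let
$$\sigma(x,y):=\big(1_A(x)-k_B(x,\vmu(A))\big)\left(\frac{1_{Z'}(y)}{\nu(Z')}-\frac{1_Z(y)}{\nu(Z)}\right).$$
Then $\sigma$ is bounded, $\int\sigma\,d\nu=0$ and $\int\sigma\zeta\,d\mu=0$. Outside the two rectangles, $\sigma$ equals $1/\nu(Z')$ on $(A\setminus A')\times(Z'\setminus Z)$ and vanishes elsewhere. So for small $t>0$, $\rho+t\sigma$ is the density of a plan, and $A\times(Z\cup Z')$ is full. By symmetry $A'\times(Z\cup Z')$ is full too, which proves the claim in this case. If instead $\nu(Z\cap Z')>0$, then $(A\cup A')\times(Z\cap Z')$ is full, and we apply the first case twice.

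Now consider finite families of full rectangles $X_a\times Y_a$ whose sides cover $X$ and $Y$, each $X_a$ being a union of sets $A_j$. Take one with the fewest members. By the claim, the $X_a$ are essentially disjoint, and so are the $Y_a$. Averaging gives a density $\rho^*$ as in {\bf B2}.

To prove {\bf B1}, let $\pi$ be any plan and let $w_b$ be the $\mu$-density of $\pi(\cdot\times Y_b)$. For $y\in Y_b$ put
$$\tilde\rho(x,y):=\frac{w_b(x)}{\nu(Y_b)}+k_{X_b}\left(x,\ \eta(y)-\frac{\vnu(Y_b)}{\nu(Y_b)}\right).$$
This function is bounded, is non-negative outside $\Omega$, and satisfies $\int\tilde\rho\,d\nu=1$ and $\int\tilde\rho\,\zeta\,d\mu=\eta$. Hence $(1-t)\rho^*+t\tilde\rho$ is the density of a plan for small $t>0$. If $\pi(X_a\times Y_b)>0$ with $a\ne b$, this plan shows that $B\times Y_b$ is full for some $B\subset X_a$. Two uses of the claim then merge the members $a$ and $b$, contrary to minimality.

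If the $A_j$ are open, the $X_a$ are open sets with null intersections. They are therefore disjoint, and so closed.
\end{proof}

\begin{lemma}\label{bound}
Let $E=\R^q$ and let $\vmu$ strictly dominate $\vnu$. Then every $c\in C(X\times Y)$ has a maximizer. There is $L$, independent of $c$, such that all normalized maximizers satisfy $\|\phi\|,\|\psi\|\le L\|c\|$.
\end{lemma}
\begin{proof}
By homogeneity we may assume $\|c\|\le1$. Let $(\phi,\psi)$ be admissible and normalized, with $J\ge-2$, and let $s$ be its slack. Integrating $s\ge0$ in $y$ gives $\phi\ge-1$. Also
$$\varepsilon\left(\int\phi\,d\mu-1\right)\le\varepsilon\iint s\,d\mu\,d\nu\le\int s\,d\pi^*=\int c\,d\pi^*-J\le3 .$$
Since $[\psi(y)\cdot\zeta]_+\le\phi+1$, we get $\int[\psi(y)\cdot\zeta]_+d\mu\le2+3/\varepsilon$ for a.e.\ $y$. From $\eta=\int\rho^*\zeta\,d\mu$ we have
$$\psi(y)\cdot\eta(y)\le\varepsilon^{-1}\int[\psi(y)\cdot\zeta]_+d\mu-\varepsilon\int[\psi(y)\cdot\zeta]_-d\mu .$$
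By {\bf ii}, $p\mapsto\int|p\cdot\zeta|\,d\mu$ is a norm on $\R^q$. So there is a constant $L_0$ with
\be\label{apriori}
|\psi(y)|\le L_0\quad\text{for a.e.\ $y$ such that }\psi(y)\cdot\eta(y)\ge-2 .
\ee

Take a normalized maximizing sequence, and replace $\psi(y)$ by $-2\cdot\one$ wherever $\psi(y)\cdot\eta(y)<-2$. This preserves admissibility, since $\phi\ge-1$, and does not decrease $J$. The prices are now uniformly bounded, so Lemma \ref{compact} gives a maximizer.

For a normalized maximizer and an optimal plan $\pi$, the slack vanishes $\pi$-a.e. Thus $\psi(y)\cdot\eta(y)=\int(\phi+c(\cdot,y))\,d\pi_y\ge-2$ a.e., and (\ref{apriori}) gives $\|\psi\|\le L_0$. Then $\|\phi\|\le L_0+1$.
\end{proof}

The next proposition holds for any $E$. Its proof combines two known devices: quadratic regularization of transport (see \cite{LMM}), and the principle that a penalty exceeding a Lagrange multiplier enforces the constraint exactly.

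\begin{proposition}\label{key}
Suppose that $\cS_R$ contains the closed ball of radius $r>0$ around $c$. Then there are $\phi\in C(X)$, a price $\psi$ and $\delta>0$ such that
$$f:=\psi\cdot\zeta-\phi-c\le r/2$$
and the bounded function $\rho:=f_+/\delta$ has the following properties.
\begin{enumerate}
\item $\pi^0:=\rho\,\mu\otimes\nu$ is a plan, and $\int\rho(x,y)\,\nu(dy)=1$ for every $x$.
\item $\rho\ge1/4$ on finitely many rectangles $U_j\times Z_j$ of positive measure, where the $U_j$ are open and cover $X$, and the $Z_j$ cover $Y$.
\item For every coupling $\pi'\ll\pi^0$ there is a plan $\pi$ with $\|\pi-\pi'\|\le\frac{4R+2}{r}\|e_{\pi'}\|_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1.} Let $\pi'$ be a coupling and let $g\in C(X\times Y)$, $\|g\|\le r$. Applying (\ref{J}) to $\pi'$ and a maximizer for $c+g$ with price bounded by $R$, we find
$$\min_{\pi\in\Pi}\int(c+g)\,d(\pi-\pi')\le R\|e_{\pi'}\|_1 .$$
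Take the supremum over $g$ and use the minimax theorem. It yields a plan $\pi$ such that
\be\label{minimax}
\int c\,d(\pi-\pi')+r\|\pi-\pi'\|\le R\|e_{\pi'}\|_1 .
\ee

\emph{Step 2.} For $\delta>0$ we maximize
$$F(\phi,\psi):=J(\phi,\psi)-\frac1{2\delta}\iint f_+^2\,d\mu\,d\nu,\qquad f=\psi\cdot\zeta-\phi-c,$$
over $\phi\in C(X)$ and prices $\psi=\alpha\one+\psi'$, where $\alpha\in L^\infty(\nu)$ and $|\psi'|\le R+1$. All the functions $x\mapsto\psi(y)\cdot\zeta(x)-c(x,y)$ have a common modulus of continuity $\omega$, independent of $\delta$.

For fixed $\psi$, the best value $\phi(x)$ is the unique solution of $\int f_+(x,y)\,\nu(dy)=\delta$. By monotonicity of this equation, the best $\phi$ has modulus $\omega$. Adding the same constant to $\phi$ and $\alpha$, we may assume that $\phi$ vanishes at a given point. So $\phi$ may be confined to a compact subset of $C(X)$. For fixed $\phi$ and $\psi'$, the best value $\alpha(y)$ is the unique solution of $\int f_+(x,y)\,\mu(dx)=\delta$. It is measurable in $y$ and bounded by $\delta+\|\psi'\cdot\zeta-\phi-c\|$.

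Hence there is a maximizing sequence along which $\phi$ converges uniformly and $\alpha,\psi'$ converge weak*. Then $f$ converges weakly in $L^2(\mu\otimes\nu)$. Since $\iint f_+^2$ is weakly lower semicontinuous, the limit maximizes $F$.

At the maximum, after changing $\alpha$ on a null set, $\rho=f_+/\delta$ satisfies
\be\label{marg}
\int\rho(x,y)\,\nu(dy)=1\ \text{ for all }x,\qquad\int\rho(x,y)\,\mu(dx)=1\ \text{ for all }y .
\ee
So $\pi^0$ is a coupling. The derivative of $F$ in $\psi'$ is $e_{\pi^0}$, so $\psi'$ maximizes $\int\psi'\cdot e_{\pi^0}d\nu$ over the ball of radius $R+1$. Every coupling has $\one\cdot e_{\pi'}=0$. Therefore
\be\label{penalty}
\int\psi\cdot e_{\pi^0}\,d\nu=(R+1)\|e_{\pi^0}\|_1,\qquad\left|\int\psi\cdot e_{\pi'}\,d\nu\right|\le(R+1)\|e_{\pi'}\|_1
\ee
for every coupling $\pi'$.

Each $f(\cdot,y)$ has modulus $2\omega$, and $\int f_+(\cdot,y)\,d\mu=\delta$. Balls of a fixed radius have $\mu$-measure bounded below, by compactness and full support. We can thus fix $\delta$ so small that $f\le r/2$ everywhere.

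\emph{Step 3.} Let $\pi'\ll\pi^0$ be a coupling, and let $\pi$ be given by Step 1. We have $c+f_+\ge\psi\cdot\zeta-\phi$ everywhere, with equality $\pi'$-a.e. By (\ref{J}),
$$\int(c+f_+)\,d(\pi-\pi')\ge\int(\psi\cdot\zeta-\phi)\,d(\pi-\pi')=\int\psi\cdot e_{\pi'}\,d\nu .$$
Together with (\ref{minimax}) and $0\le f_+\le r/2$ this gives
$$\int\psi\cdot e_{\pi'}\,d\nu+\frac r2\|\pi-\pi'\|\le R\|e_{\pi'}\|_1 .$$
For $\pi'=\pi^0$, (\ref{penalty}) yields $(R+1)\|e_{\pi^0}\|_1\le R\|e_{\pi^0}\|_1$. So $e_{\pi^0}=0$, which proves 1. For general $\pi'$, (\ref{penalty}) yields 3.

For 2, use equicontinuity to cover $X$ by finitely many open balls $U_j$, with centers $x_j$, on which $|\rho(\cdot,y)-\rho(x_j,y)|\le1/4$ for all $y$. Put $Z_j=\{y;\ \rho(x_j,y)\ge1/2\}$. The first identity in (\ref{marg}) gives $\nu(Z_j)>0$. The second gives $\max_x\rho(x,y)\ge1$, so the $Z_j$ cover $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
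Let $(A_i)$ be a sub-partition with demand $\M$. The rectangles $A_i\times\{i\}$, $i\in Y$, are full, so Lemma \ref{blocks} gives a block decomposition. If each $Y_a$ is a single agent, {\bf B1} implies uniqueness. If two agents $i\neq k$ share a block, then $\pi^*(A_k\times\{i\})>0$. The Dvoretzky--Wald--Wolfowitz theorem, applied to $\zeta$ and $1_{A_k}$, then produces a second sub-partition.

Suppose that the decomposition is closed. By {\bf B1}, the plans are exactly the sums of plans between $\vmu|_{X_a}$ and $\vnu|_{Y_a}$. So an admissible pair is a maximizer if and only if it restricts to a maximizer on each block. After normalizing the mass, Lemma \ref{bound} applies to each block. Thus the maximizers are the admissible pairs of the form
$$\phi=\phi_a+h_a\cdot\zeta\ \text{ on }X_a,\qquad\psi=\psi_a+h_a\ \text{ on }Y_a ,$$
where $h_a\in\R^q$ and $(\phi_a,\psi_a)$ is a normalized maximizer of block $a$. These block maximizers exist and are bounded by $L\sup_\Omega|c|$. Admissibility reduces to
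\be\label{cross}
(h_a-h_b)\cdot\zeta(x)\ge\psi_b(y)\cdot\zeta(x)-\phi_a(x)-c(x,y)\quad\text{for $x\in X_a$, a.e.\ $y\in Y_b$, $a\ne b$.}
\ee

(a) The right side of (\ref{cross}) is at most $(2L+1)\|c\|$. Since the $X_a$ are compact, a multiple of the separating vectors of size $O(\|c\|)$ satisfies (\ref{cross}).

(b) The function $1_\Omega$ is continuous, since $Y$ is finite. Consider $c=g+t(1-1_\Omega)$ with $\|g\|<1$. For $t=2L+2$, (\ref{cross}) holds with all $h_a=0$, so $c\in\cS$. For $t=-2L-2$ its right side is at least $1$. A solution would then separate the blocks, so $c\notin\cS$.

(c) If $\cS$ is not meagre, one of the closed sets $\cS_R$ contains a ball. Proposition \ref{key} and Lemma \ref{blocks} then give a closed block decomposition. So in case (c) $\cS$ is meagre.

It remains to see that {\bf iii} is generic. The maps $\vec c\mapsto c_i-c_k$ are open, so it suffices to show that the closed sets
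$$F_l:=\{u\in C(X);\ \mu(u=\lambda\cdot\zeta)\ge1/l\text{ for some }|\lambda|\le l\}$$
have empty interior. Fix $u_0\in C(X)$, $\theta>0$ and a dense sequence $(g_j)$ in the unit ball of $C(X)$. Let $u=u_0+\theta\sum_j2^{-j}t_jg_j$, with $t_j$ independent and uniform on $[-1,1]$.

For $\mu^{\otimes(q+1)}$-a.e.\ $(x_0,\ldots,x_q)$ the points are distinct and, by {\bf ii}, $\zeta(x_1),\ldots,\zeta(x_q)$ are independent. The determinant with rows $(\zeta(x_i),u(x_i))$ is then a non-zero continuous linear functional of $u$, so it is almost surely non-zero. By Fubini's theorem, almost every $u$ makes it non-zero for a.e.\ tuple. Such a $u$ lies in no $F_l$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $X$ is connected, the decomposition is closed if and only if $N=1$, and it is then separated.

Suppose $N=1$, and take a plan with $w_i\ge\varepsilon'>0$ for $i\in Y$. For $\M'$ near $\M$ in the affine hull of $\cM_Y$, the functions $w_i+k_X(\cdot,m_i'-m_i)$, with $k_X$ as in (\ref{tilt}), form a partition of unity with demand $\M'$. So $\M$ is in the relative interior of $\cM_Y$. Conversely, a relative interior point can be written as $(1-t)\M'+t\M''$, where $0<t<1$, $\M'\in\cM_Y$ and $\M''$ divides $\vmu(X)$ equally among $Y$. This gives a plan with $w_i\ge t/|Y|$, so $N=1$.

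Theorem \ref{main} now gives everything but the statement on hyperplanes. For that we adapt the $(q+1)$-point argument of \cite{GW}. Let $N\ge2$ and let $K_a$ be the support of $\mu|_{X_a}$. These closed infinite sets cover $X$. As no finite set disconnects $X$, some $K_a\cap K_b$ with $a\ne b$ is infinite. Fix $q(n+1)^2+1$ points in it.

For an equilibrium price, $\max_{i\in Y_a}(p_i\cdot\zeta-c_i)=\phi(\cdot\,;\cP)$ a.e.\ on $X_a$, hence on $K_a$, and likewise for $b$. So there are $i\in Y_a$ and $k\in Y_b$ with $c_i-c_k=(p_i-p_k)\cdot\zeta$ at $q+1$ of the fixed points. The values of $\zeta$ at these points are linearly dependent, which imposes a non-trivial linear equation on $\vec c$. There are finitely many choices of $i$, $k$ and the points.
\end{proof}

\section{Generalization to arbitrary targets and infinitely many layers}
We now let $Y$ be any compact metric space.

\begin{theorem}\label{general}
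Let $E=\R^q$. Every continuous cost has a bounded maximizer if and only if $(\vmu,\vnu)$ has a separated block decomposition. If it has no closed block decomposition, a generic cost has no bounded maximizer.

In particular, for connected $X$ the following are equivalent:
\begin{itemize}
\item some plan satisfies $\varepsilon\,\mu\otimes\nu\le\pi\le\varepsilon^{-1}\mu\otimes\nu$ with $\varepsilon>0$;
\item every continuous cost has a bounded maximizer;
\item the continuous costs with a bounded maximizer form a non-meagre set.
\end{itemize}
\end{theorem}
\begin{proof}
The proof of Theorem \ref{main}(a), and the proof in (c) that $\cS$ is meagre, did not use the finiteness of $Y$. It remains to show that $\cS=C(X\times Y)$ implies separation. In that case $\cS$ is not meagre, by Baire's theorem, so there is a closed block decomposition.

Choose compact sets $Y_a'\subset Y_a$ of positive measure, and $g_a\in C(Y)$ equal to $1$ on $Y_a'$ and to $0$ on $Y_b'$ for $b\ne a$. Define a continuous cost by $c(x,y)=g_a(y)$ for $x\in X_a$. By {\bf B1} all plans have the same cost, so $\pi^*$ is optimal. For a maximizer and a.e.\ $y\in Y_a$ we therefore have $\phi=(\psi(y)-g_a(y)\one)\cdot\zeta$ on $X_a$. By {\bf ii}, $\psi-g_a\one$ equals a constant $h_a$ a.e.\ on $Y_a$. Admissibility on $X_a\times Y_b'$ reads $h_b\cdot\zeta+1\le h_a\cdot\zeta$, so the decomposition is separated.
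\end{proof}

Suppose $X,Y\subset\R^d$, and let $\zeta$ and $\eta$ be restrictions of one injective affine map which sends both sets into the simplex of $\R^{d+1}$. Then the plans are the martingale couplings from $\nu$ to $\mu$, and {\bf ii} says that $\mu$ charges no hyperplane. For connected $X$, Theorem \ref{general} shows that the hypothesis of \cite{MW} is necessary for bounded dual attainment on any non-meagre set of costs.

The dual problem of \cite{GW} asks for a \emph{continuous} price. For generic costs the same condition decides whether one exists.

\begin{theorem}\label{continuous}
Let $E=\R^q$, let $X$ be connected and let $\eta$ be continuous. If $\vmu$ strictly dominates $\vnu$, a generic cost has exactly one normalized maximizer, and its price is continuous. Otherwise a generic cost has no continuous maximizer.
\end{theorem}
\begin{proof}
The last statement is contained in Theorem \ref{general}. Assume strict domination, and fix $c$ and $r>0$. By Lemma \ref{bound}, Proposition \ref{key} applies for some $R$. Let $\phi,\psi,\delta,f,\rho$ be as there. We may normalize $(\phi,\psi)$ without changing $f$.

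\emph{Step 1: $\psi$ has a continuous version.} For a.e.\ $y$, the vector $p=\psi(y)$ solves
\be\label{peq}
\int_X\big[p\cdot\zeta-\phi-c(\cdot,y)\big]_+\,\zeta\,d\mu=\delta\,\eta(y).
\ee
For each $y$ there is at most one solution. Indeed, let $p,p'$ be solutions and let $u,u'$ be the corresponding functions inside the bracket. Then $\int(u-u')(u_+-u'_+)\,d\mu=0$, so $u_+=u'_+$. This function has integral $\delta$. Hence $(p-p')\cdot\zeta=0$ on a set of positive measure, and $p=p'$.

The solutions $(y,p)$ of (\ref{peq}) with $|p|\le\|\psi\|$ form a compact set whose projection to $Y$ is dense and one-to-one. This set is therefore the graph of a continuous function on $Y$, which we take for $\psi$.

Now $c':=c+f_+$ is continuous and $\|c'-c\|\le r/2$. For this cost the slack of $(\phi,\psi)$ is $f_-$, which vanishes $\pi^0$-a.e. So $(\phi,\psi)$ is a maximizer for $c'$, and $\pi^0$ is optimal.

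\emph{Step 2: uniqueness for $c'$.} Let $(\tilde\phi,\tilde\psi)$ be a normalized maximizer for $c'$. For a.e.\ $y$ we have $\tilde\phi-\phi=(\tilde\psi(y)-\psi(y))\cdot\zeta$ on the non-empty open set $\{\rho(\cdot,y)>0\}$. These open sets cover $X$, by part 1 of Proposition \ref{key}. When two of them meet, the corresponding vectors $\tilde\psi(y)-\psi(y)$ agree, by {\bf ii}. Since $X$ is connected, $\tilde\psi-\psi$ is constant a.e. The normalization makes the two pairs equal.

\emph{Step 3: stability at $c'$.} Let $c_k\to c'$, with normalized maximizers $(\phi_k,\psi_k)$ and optimal plans $\pi^k$. We claim that $\|\psi_k-\psi\|\to0$. By Lemmas \ref{compact} and \ref{bound} and Step 2, the $\psi_k$ are uniformly bounded and $\phi_k\to\phi$ uniformly. For a.e.\ $y$ we have $\psi_k(y)\cdot\zeta\le\phi_k+c_k(\cdot,y)$ and
$$\psi_k(y)\cdot\eta(y)=\int(\phi_k+c_k(\cdot,y))\,d\pi^k_y\ge\psi(y)\cdot\eta(y)-\|\phi_k-\phi\|-\|c_k-c'\| .$$
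If the claim fails, then along a subsequence there are points $y_k\to y$ at which these relations hold and $\psi_k(y_k)\to p\neq\psi(y)$. In the limit, the first relation gives $(\psi(y)-p)\cdot\zeta\ge0$ on $\{\rho(\cdot,y)>0\}$. The second, with (\ref{peq}), gives
$$\int(\psi(y)-p)\cdot\zeta\;\rho(\cdot,y)\,d\mu\le0 .$$
By {\bf ii}, $p=\psi(y)$, a contradiction.

\emph{Step 4.} Consider the costs for which all normalized optimal prices lie within $1/l$ of a single continuous function, and let $O_l$ be the interior of this set. By Step 3, $O_l$ contains every cost $c'$ constructed above, so it is dense. For a cost in $\bigcap_lO_l$ the normalized optimal price is unique and is a uniform limit of continuous functions. It determines $\phi$, as in the proof of Lemma \ref{compact}.
\end{proof}

In Theorem \ref{continuous} one cannot replace ``a generic cost'' by ``every cost''. Let $\mu=\nu$ be uniform on $[-1,1]$, $\zeta(x)=(\frac{1+x}2,\frac{1-x}2)$ and $\eta=(\frac12,\frac12)$, so that $\mu\otimes\nu$ is a plan. Take the Lipschitz cost
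$$c(x,y)=\sgn(xy)\min\{|x|,|y|\}+\big||x|-|y|\big| .$$
Then $c\ge x\sgn y$, with equality on the diagonals $|x|=|y|$, so the uniform measure on the diagonals is an optimal plan. For any maximizer write $\psi(y)\cdot\zeta(x)=u(y)x+v(y)$. Its slack vanishes at $x=\pm y$ for a.e.\ $y$, which gives
$$u(y)=\sgn y+\frac{\phi(y)-\phi(-y)}{2y}.$$
Hence $u(y)-u(-y)=2$ for a.e.\ $y>0$, and $\psi$ cannot be continuous at $0$.

We turn to the Banach-valued case. An example satisfying {\bf i} and {\bf ii} is $X=[0,1]$ with Lebesgue measure, $E=\ell^1$ and $\zeta_j(x)=e^{-x}x^j/j!$ for $j\ge0$.

\begin{theorem}\label{banach}
Let $\dim E=\infty$. If $Y$ is finite and some plan is induced by a continuous map $T:X\to Y$, then $\cS$ has interior points. In every other case a generic cost has no bounded maximizer. In particular this is so if $Y$ is infinite, or if $X$ is connected and $Y$ has at least two points.
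\end{theorem}
\begin{proof}
In the first case, the costs with $c(x,T(x))<c(x,y)$ for all $x$ and all $y\ne T(x)$ form a non-empty open set. Each of them has the maximizer $\psi=0$, $\phi(x)=-c(x,T(x))$.

Conversely, suppose that $\cS$ is not meagre. Then some $\cS_R$ contains a ball, and we take $\rho$ from Proposition \ref{key}. Let $U\times Z$ be a rectangle of positive measure on which $\rho$ is bounded away from zero. We claim that $\nu|_Z$ is concentrated at one point.

If not, there is a bounded $g$, vanishing outside $Z$, with $\int g\,d\nu=0$ and $\int|g|\,d\nu=1$. Let $k$ be bounded, vanishing outside $U$, with $\int k\,d\mu=0$, and put $z=\int k\zeta\,d\mu$. For small $t>0$, the density $\rho+tk(x)g(y)$ defines a coupling $\pi'\ll\pi^0$ with bias $-tg(y)z$. By part 3 of the proposition, some plan $\pi$ has $\|\pi-\pi'\|\le Ct|z|$, with $C$ independent of $k$ and $t$. Integrating $\sgn g(y)\,\lambda\cdot\zeta(x)$ against $\pi'-\pi$ gives
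$$|\lambda\cdot z|\le C\,\|\lambda\cdot\zeta\|\,|z|\qquad\text{for all }\lambda\in E^*.$$

These vectors $z$ form a dense subspace of $\ker\one$. Indeed, if $\lambda$ annihilates them, then $\lambda\cdot\zeta$ is a.e.\ constant on $U$, so $\lambda\in\R\one$ by {\bf ii}. Since $E=\ker\one\oplus\R\zeta(x_0)$ for any $x_0\in X$, we obtain $|\lambda|\le C'\|\lambda\cdot\zeta\|$ on $E^*$. But the operator $\lambda\mapsto\lambda\cdot\zeta$ from $E^*$ to $C(X)$ is compact, by the Arzel\`a--Ascoli theorem. It cannot be bounded below when $\dim E=\infty$. This proves the claim.

Applying the claim to the rectangles $U_j\times Z_j$ shows that $Y$, the support of $\nu$, is finite. The claim also shows that the open sets $\{\rho(\cdot,y)>0\}$, $y\in Y$, are disjoint. They cover $X$, so $\pi^0$ is induced by a continuous map.
\end{proof}

These results do not describe the individual costs which belong to $\cS$ when $\cS$ is meagre, and they all use {\bf ii}.

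\medskip\noindent
{\bf Question}: {\it What replaces separated block decompositions in Theorem \ref{general} when the layers may be linearly dependent on a set of positive measure?}

\end{document}
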